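# Online Density Estimation of Bradley-Terry Models with Two Ratings per Team

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of match results among $n$ teams under the logarithmic loss, where the player must publish its ratings before it learns who plays. The known regret bounds for a player that publishes one Bradley-Terry model are polynomial in the horizon $T$. Logarithmic regret is known for the Bayesian mixture of a continuum of models. How many models does one really have to mix? We show that the answer is two. A deterministic algorithm that averages two Bradley-Terry models has regret $O(n^4\ln T)$ on every sequence, with no assumption on the best ratings, whereas one model forces regret $T^{\Omega(1)}$.

We then study the price of using so few models, allowing a fair coin in the mixture. With two ratings per team, the minimax regret is $\Theta(n^3\ln T)$ for all $T$ between a fixed power of $n$ and $e^n$. With $k$ ratings it is $n^{1+\Theta(1/k)}$ for large $T$, up to factors polynomial in $k$ and $\ln T$. The method extends to online logistic regression in $d$ dimensions. There, two randomly drawn models have expected regret $O(d\ln T+dB)$ against comparators of norm $B$, while a deterministic player needs between $d-2$ and $d+1$ models for polylogarithmic regret.

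**Keywords:** online density estimation, Bradley-Terry model, logistic regression, improper learning, metric embedding

## 1. Introduction

Rating systems summarize a history of matches by a few numbers per team. In the Bradley-Terry model, a rating vector $\gamma\in\mathbb R^n$ says that team $i$ beats team $j$ with probability $\sigma(\gamma_i-\gamma_j)$, where $\sigma(z)=1/(1+e^{-z})$. Matsumoto, Hatano and Takimoto (2015) studied the online problem in which a player announces such a vector and an adversary then chooses a match and its result. Their worst case regret bounds are polynomial in $T$, and they asked whether a Bayesian method can reach $O(\ln T)$.

The answer depends on what the player may announce. If any table of winning probabilities is allowed, the Bayesian mixture has regret $O(n\ln T)$ (Kakade and Ng, 2004; Foster et al., 2018). But that table is no longer a rating system. It has about $n^2$ entries and averages a continuum of models.

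In this paper, we study the levels between these extremes. A *$k$-rating forecast* consists of rating vectors $\gamma^1,\dots,\gamma^k$ and a probability vector $(\alpha_0,\dots,\alpha_k)$. It says that $i$ beats $j$ with probability
$$P(i,j)=\frac{\alpha_0}{2}+\sum_{c=1}^k\alpha_c\,\sigma(\gamma^c_i-\gamma^c_j).$$
The first term is a fair coin. The forecast is *pure* if $\alpha_0=0$. Each trial $t=1,\dots,T$ proceeds as follows.

1. The player announces a $k$-rating forecast $P_t$.
2. The adversary chooses a winner $i_t$ and a loser $j_t$.
3. The player pays $-\ln P_t(i_t,j_t)$.

The regret is the player's total loss minus the infimum of the total loss over single rating vectors in $\mathbb R^n$. Let $R_k(n,T)$ be its minimax value. Pure forecasts with $k=1$ give the original problem. We also consider *randomized* players, whose current random draw is hidden from the adversary.

| Forecast | Regret | Source |
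|---|---|---|
| one rating, gradient descent | $O(n^{3/2}\sqrt T\ln T)$ | Matsumoto et al. (2015) |
| continuum of models | $O(n\ln T)$ | Foster et al. (2018) |
| one rating | $T^{\Omega(1)}$ | Theorem 1 |
| two ratings, pure | $O(n^4\ln T)$ | Theorem 4 |
| two ratings, $n^{200}\le T\le e^n$ | $\Theta(n^3\ln T)$ | Corollary 1 |
| $k\ge3$ ratings | $\tilde\Omega(n^{1+\frac2{k-1}})$ and $\tilde O(n^{1+\frac4{k-1}})$ | Theorem 1, Corollary 1 |
| two ratings, randomized | $O(n\ln^2T)$ | Proposition 1 |

Table 1: Regret against all rating vectors, for $T\ge n$. Lower bounds require large $n$ and $T$. Tildes hide factors polynomial in $k$ and $\ln T$.

Table 1 summarizes our results for Bradley-Terry models. A second rating per team takes the regret from polynomial to logarithmic in $T$. Further ratings improve the dependence on $n$, and order $\ln n/\ln\ln n$ of them are necessary and sufficient to come within logarithmic factors of the full Bayesian mixture.

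The upper and lower bounds have one explanation. When a much weaker team wins, the loss is almost linear in the ratings, so a single model has no curvature to pay for its update. A mixture gains on such an upset, by an amount that grows with the disagreement among its components. The same disagreement is costly when the favorite wins. It should therefore be proportional to the player's uncertainty, for all pairs of teams at once. The disagreements among $k$ vectors form a configuration of $n$ points in $\mathbb R^{k-1}$. So the player must embed its uncertainty in $k-1$ dimensions, and it pays the square of the distortion.

## 2. Preliminaries

### 2.1. Reduction to Logistic Regression

Throughout, $T\ge2$ and $\ell(z)=-\ln\sigma(z)$. In *online logistic regression*, we fix a norm on $\mathbb R^d$ and the adversary chooses instances with $\|x_t\|\le1$, the label being absorbed in the sign. A $k$-rating forecast gives $x_t$ the probability $\alpha_0/2+\sum_c\alpha_c\sigma(\gamma^c\cdot x_t)$. For $B\ge1$, let
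$$\Gamma_B=\{\gamma:\ |\gamma\cdot x|\le B\text{ whenever }\|x\|\le1\},\qquad L_t(\gamma)=\sum_{\tau\le t}\ell(\gamma\cdot x_\tau).$$

Bradley-Terry models are the case $d=n$, $x_t=e_{i_t}-e_{j_t}$ and $\|x\|=\|x\|_1/2$. Then $\Gamma_B=[-B/2,B/2]^n$ contains a translate of every $\gamma$ whose *radius* $K=\max_{i,j}e^{\gamma_i-\gamma_j}$ is at most $e^B$. Matsumoto et al. (2015) showed that the best radius can be of order $T^{n-1}$ even when it is finite. An approximate version of their upper bound needs no assumption.

**Lemma 1** *For Bradley-Terry models and $B=n\ln T$, we have $\min_{\Gamma_B}L_T\le\inf_{\mathbb R^n}L_T+1$.*

**Proof** Sort any ratings, and shrink every gap between neighbors that exceeds $\ln T$ to $\ln T$. A negative margin can only increase. A positive margin that changes stays at least $\ln T$, so its loss is at most $1/T$. ■

Let $\pi_1$ be uniform on $\Gamma_B$, and let $\gamma^*\in\Gamma_B$, $\eta>0$ and $0<\varepsilon\le1$. Integrating only over $(1-\varepsilon)\gamma^*+\varepsilon\Gamma_B$ gives the standard bound
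$$-\frac1\eta\ln \mathbb E_{\pi_1}e^{-\eta L_T}\le L_T(\gamma^*)+2\varepsilon BT+\frac d\eta\ln\frac1\varepsilon.\tag{1}$$

### 2.2. The Loss of a Small Mixture

Let $\phi(z)=\min\{z^2,|z|\}$, and let
$$b_m(w)=\ell(m+w)-\ell(m)+\sigma(-m)w$$
be the Bregman divergence of $\ell$ at $m$. It is convex and nonnegative, and $b_m(0)=0$.

**Lemma 2** *(a) The function $\sqrt\phi$ is subadditive, so $\phi(y+z)\le2\phi(y)+2\phi(z)$. For $0\le g\le1$, we have $g^2\phi(z)\le\phi(gz)\le g\phi(z)$.*

*(b) $\ln\cosh z\ge\phi(z)/3$.*

*(c) $b_m(w)\ge\ell''(m)\phi(w)/3$. If $|w|\le1$, then $b_m(w)\le\ell''(m)w^2$.*

The proof is in the Appendix. The gain from mixing comes from the identity
$$-\ln\frac{e^{-y}+e^{-z}}2=\frac{y+z}2-\ln\cosh\frac{y-z}2.\tag{2}$$

**Lemma 3** *Let $w_1+\dots+w_k=0$ with $k\ge2$, and let $a=\max_c|w_c|$. Then*
$$-\ln\Big(\frac1k\sum_c\sigma(m+w_c)\Big)\le\ell(m)+\max_cb_m(w_c)-\frac2{3k}\,\phi\Big(\frac{\sigma(-m)\,a}{2k}\Big).$$

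**Proof** The smallest $w_c$ is at most $-a/k$ and the largest is nonnegative. By convexity, their losses differ by at least $\sigma(-m)a/k$. Merge these two terms into one of weight $2/k$. Then apply Jensen's inequality, (2) and Lemma 2(b). Finally, $\frac1k\sum_c\ell(m+w_c)=\ell(m)+\frac1k\sum_cb_m(w_c)$. ■

### 2.3. Relationship with Earlier Work

For general logistic regression, Hazan et al. (2014) proved polynomial lower bounds for players restricted to one model. Our lower bounds borrow their use of nearly linear losses. Foster et al. (2018) obtained regret $O(d\ln(BT))$ from the Bayesian mixture, and Di Gennaro et al. (2026) studied its efficient implementation. Jézéquel et al. (2020) obtained $O(dB\ln(BT))$ with a predictor that keeps a $d\times d$ matrix and refits after seeing the instance. Elo ratings are gradient descent and inherit its $\sqrt T$ bound (Tang et al., 2025). We know of no earlier logarithmic bound for a mixture of a bounded number of models chosen in advance, and no lower bound for such mixtures beyond those that hold for all predictors.

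Several ideas have precedents. Grünwald and Kotłowski (2010) showed that a slight step outside a one-parameter exponential family restores the optimal constant in front of $\ln T$. For i.i.d. data, two-point mixtures give fast rates through the star estimator (Audibert, 2007), including in logistic regression (Vijaykumar, 2021). Masegosa (2020) used the variance term by which an ensemble improves the logarithmic loss. In online linear optimization, Bhaskara et al. (2023) showed that taking the better of two perturbed leaders cancels the stability term. Our player cannot see which of its two models is better, but we use their idea for large deviations in Lemma 5.

## 3. Lower Bounds on the Regret

### 3.1. Bradley-Terry Models

**Theorem 1** *There are absolute constants $c,C>0$ such that, for $k\ge1$, $n\ge8(k+2)$ and $T\ge(Ck)^{6k+15}$,*
$$R_k(n,T)\ge c\,\min\Big\{k^{-3}\,n^{\frac{k+1}{k-1}}\ln T,\ \ T^{\frac1{12k+30}}\Big\}.$$
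*For $k=1$ the first term is omitted. The bound holds against a comparator of radius at most $T$.*

The geometric obstacle is the following lemma, proved in the Appendix.

**Lemma 4** *Let $Y$ be a $p\times p$ matrix of rank at most $r$ with $|Y_{ij}|\le\Delta$. If $Y_{ij}+Y_{ji}-Y_{ii}-Y_{jj}\ge\varepsilon>0$ for all $i\ne j$, then $p\le(1+2\sqrt{r\Delta/\varepsilon})^r$.*

**Proof of Theorem 1** Put $N=T^{1/(6k+15)}\ge Ck$, $\delta=N^{-3}$ and $J=\lfloor n/(2k+4)\rfloor\ge4$. Let
$$D^*=\frac{(J/2)^{2/(k-1)}}{3000k},\qquad D=\max\Big\{\frac18,\ \min\Big\{D^*,\frac{\sqrt N}{64}\Big\}\Big\},$$
with $D^*=\infty$ if $k=1$.

*The leagues.* Form $k+2$ disjoint leagues. League $l\in\{1,\dots,k+2\}$ has scale $q=\delta^{2l}$ and teams $a_1,b_1,\dots,a_J,b_J$. For each league the adversary keeps a vector $u\in\mathbb R^J$, initially $0$, and weights $H_1,\dots,H_J$, initially $N$. Write $S=\sum_iH_i$. The vector $u$ stands for the ratings $\gamma(b_i)=u_i$ and $\gamma(a_i)=u_i+\ln(1/q)$. Unused teams have rating $0$.

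Every match is between some $b_i$ and some $a_j$ of one league, where $i=j$ is allowed. A win of $b_i$ is an *upset*. Its probability under $u$ is
$$Q_{ij}=\sigma(\ln q+u_i-u_j),$$
which lies in $[q/8,8q]$ when $u\in[-1,1]^J$.

Let $f$ be the loss of the chosen result as a function of $u$. If $i=j$, then $f$ is constant and nothing is updated. If $i\ne j$, the adversary adds $16q$ to $H_i$ and $H_j$, and then replaces $u_r$ by $u_r-\partial_rf(u)/H_r$ for $r\in\{i,j\}$. With the old $u$ and the new $H$, define
$$A_t=f(u)-\sum_r\frac{(\partial_rf(u))^2}{2H_r},\qquad G_t=-\ln P_t(i_t,j_t)-A_t.$$

The construction stops when some league has $\|u\|_\infty\ge1/2$ or $S\ge JN^2$, or after $T$ trials. Each coordinate moves by at most $1/N$ per trial, so $u$ stays in $[-1,1]^J$.

The final vectors $u$ form the comparator, whose radius is at most $e^2N^{6k+12}\le T$. In any remaining trial, the adversary chooses a result to which the forecast gives no more probability than the comparator does. This cannot lower the regret.

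*The regret is at least the sum of the $G_t$.* For $i\ne j$ and $u,u'\in[-1,1]^J$, Taylor's theorem gives
$$f(u')\le f(u)+\nabla f(u)\cdot(u'-u)+8q\big((u'_i-u_i)^2+(u'_j-u_j)^2\big).$$
Completing the square shows by induction that, in each league and for every $u'\in[-1,1]^J$,
$$\frac N2\|u'\|_2^2+\sum_tf_t(u')\le\sum_tA_t+\frac12\sum_rH_r(u'_r-u_r)^2.$$
Here $t$ ranges over the league's past trials. Taking $u'=u$ at the end gives
$$\mathrm{Regret}\ge\sum_tG_t+\frac N2\sum_{\text{leagues}}\|u\|_2^2.\tag{3}$$

*The adversary's move.* The $k+2$ intervals $(q\delta,q/\delta)$ are disjoint. The adversary picks a league whose interval contains none of the announced weights $\alpha_0,\dots,\alpha_k$. In this league, let $v=J/S\in(N^{-2},N^{-1}]$ and $I=\{i:H_i\le2/v\}$, so that $|I|\ge J/2$. Let $P_{ij}$ be the forecast probability that $b_i$ beats $a_j$, and let $r_{ij}=\ln(P_{ij}/Q_{ij})$. The adversary uses any one of the following cases, with $i,j\in I$.

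1. If $i\ne j$ and $r_{ij}\le v/8$, it plays the upset. The new $H_i,H_j$ are at most $3/v$, so $G_t\ge-v/8+(1-8q)^2v/3\ge v/8$.
2. If $i\ne j$ and $r_{ij}\ge Dv$, it lets $a_j$ beat $b_i$. Then $G_t\ge\ln\frac{1-Q_{ij}}{1-P_{ij}}\ge P_{ij}-Q_{ij}\ge qDv/8$.
3. If $r_{ii}\le-v/16$, it lets $b_i$ beat $a_i$. Then $G_t\ge v/16$.
4. If $r_{ii}\ge v/16$, it lets $a_i$ beat $b_i$. As in case 2, $G_t\ge qv/128$.

*Some case always applies.* Suppose not. Then on $I$,
$$|r_{ii}|<v/16\qquad\text{and}\qquad v/8<r_{ij}<Dv\quad(i\ne j).$$
Hence $D>1/8$, which implies $D\le D^*$ and $D^2v\le1/4096$. Also $q/16\le P_{ij}\le16q$.

Call a component *heavy* if its weight is at least $q/\delta$. The other components contribute at most $(k+1)q\delta$ to $P_{ij}$. A heavy component gives each of these upsets probability at most $16\delta$. So the coin is not heavy, and in each heavy component we may replace $\sigma(z)$ by $e^z$ with relative error $O(\delta)$. The same is true for $Q_{ij}$. Thus the $I\times I$ matrix
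$$X_{ij}=\frac{1}{qe^{u_i-u_j}}\sum_{c\text{ heavy}}\alpha_c\,e^{\gamma^c(b_i)}e^{-\gamma^c(a_j)}$$
is positive, has rank at most $k$, and satisfies $|\ln X_{ij}-r_{ij}|=O(k\delta)$. For $C$ large enough this error is at most $v/64$. Therefore
$$|\ln X_{ij}|\le2Dv,\qquad\ln\frac{X_{ij}X_{ji}}{X_{ii}X_{jj}}\ge\frac v{16}\quad(i\ne j).$$

Fix $o\in I$ and put $Y_{ij}=X_{ij}X_{oo}/(X_{io}X_{oj})-1$. Up to row and column scaling, $Y$ is a Schur complement of $X$, so its rank is at most $k-1$. The numbers $1+Y_{ij}$ have the same cross ratios as the $X_{ij}$, and $|\ln(1+Y_{ij})|\le8Dv\le1$. Since $0\le e^y-1-y\le y^2$ for $|y|\le1$, we obtain
$$|Y_{ij}|\le16Dv,\qquad Y_{ij}+Y_{ji}-Y_{ii}-Y_{jj}\ge\frac v{16}-128D^2v^2\ge\frac v{32}\quad(i\neq j).$$
For $k=1$ this contradicts $Y=0$. For $k\ge2$, Lemma 4 gives $J/2\le(50\sqrt{kD})^{k-1}$, which contradicts $D\le D^*$.

*Summing up.* Every trial has $G_t\ge qv/128\ge N^{-6k-14}/128$. The sum $S$ changes only in cases 1 and 2, where it grows by $32q$. Since $qD\le1$, these cases have
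$$G_t\ge\frac{qDv}8=\frac{DJ}{256}\cdot\frac{32q}S\ge\frac{DJ}{256}\ln\frac{S+32q}S.$$
By (3), the three ways of stopping give regret at least $N/8$, $(DJ/256)\ln N$ and $N/128$, respectively. So the regret is $\Omega(\min\{\sqrt N,\ D^*J\ln N\})$. The theorem follows from $J\ge n/(12k)$ and, for $k\ge2$, $(24k)^{1/(k-1)}\le48$. ■

### 3.2. General Logistic Regression

With arbitrary instances, the adversary can choose a direction that no component notices.

**Theorem 2** *Consider online logistic regression with the Euclidean norm, $T\ge8$ and $B\ge3\ln T$. If $k\le d-3$, every deterministic player using $k$-rating forecasts has regret at least $T^{1/3}/250$ against $\Gamma_B$ on some sequence.*

The proof is in the Appendix. For pure forecasts with $k=1$, both theorems also bind randomized players. Indeed, replacing a random vector by its mean does not increase a convex loss.

## 4. Bayesian Prediction with Two Models

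### 4.1. Two Draws from a Randomly Tilted Posterior

Let $\zeta\in\mathbb R^d$ have density proportional to $e^{-\|\zeta\|}$, so that $\mathbb E\|\zeta\|=d$. For $0<\eta\le1/2$, define distributions on $\Gamma_B$ by
$$\pi_t^\zeta(d\gamma)\propto\exp\big(\zeta\cdot\gamma-\eta L_{t-1}(\gamma)\big)\,d\gamma,\qquad\nu_t=\mathbb E_\zeta\,\pi_t^\zeta.$$
This combines exponential weights (Vovk, 1998) with a perturbation in the style of Kalai and Vempala (2005). The *mix loss* of trial $t$ is
$$M_t=-\frac1\eta\,\mathbb E_\zeta\ln\int e^{-\eta\ell(\gamma\cdot x_t)}\,\pi_t^\zeta(d\gamma).$$
The mix losses telescope, and $\pi_1^\zeta\ge e^{-2B\|\zeta\|}\pi_1$. So (1) with $\varepsilon=1/T$ gives
$$\sum_tM_t\le\min_{\Gamma_B}L_T+2B+\frac d\eta(\ln T+2B).\tag{4}$$

The gain in (2) is quadratic for small disagreements but only linear for large ones. The purpose of the tilt is to give the cost of an update the same shape.

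**Lemma 5** *For every $y\in\mathbb R$, with $Z=\gamma\cdot x_t$ and $\gamma\sim\nu_t$,*
$$M_t\ge\mathbb E\,\ell(Z)-6\eta\,\mathbb E\,\phi(\ell(Z)-y).$$

**Proof** For $\tau\in[0,1]$, let $\mathbb E_\tau^\zeta$ denote expectation under the distribution proportional to $e^{-\tau\eta\ell(Z)}\pi_t^\zeta$, and let $\mathbb E_\tau=\mathbb E_\zeta\mathbb E^\zeta_\tau$. Then $\mathbb E_0=\mathbb E$ and $M_t=\int_0^1\mathbb E_\tau\ell(Z)\,d\tau$.

Since $-1\le\ell'\le0$, both $e^{-\tau\eta\ell(z)}$ and $e^{\eta z+\tau\eta\ell(z)}$ are nondecreasing in $z$. Reweighting by a nondecreasing function increases a real random variable stochastically. So for monotone $h$,
$$\mathbb E^\zeta_0h(Z),\qquad\mathbb E_\tau^\zeta h(Z),\qquad\mathbb E_0^{\zeta+\eta x_t}h(Z)$$
are in increasing order if $h$ is nondecreasing, and in decreasing order if $h$ is nonincreasing. Shifting $\zeta$ by $\eta x_t$ changes its density by a factor in $[e^{-\eta},e^\eta]$. Averaging over $\zeta$, we get
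$$|\mathbb E_\tau h(Z)-\mathbb Eh(Z)|\le2\eta\,\mathbb Eh(Z)\qquad\text{for every monotone }h\ge0.\tag{5}$$

Put $V=\ell(Z)-y$, and let $\bar V$ be $V$ clipped to $[-1,1]$. The positive and negative parts of $V-\bar V$ are monotone in $Z$, and $|V-\bar V|\le\phi(V)$. By (5),
$$\mathbb E_\tau(V-\bar V)\ge\mathbb E(V-\bar V)-2\eta\,\mathbb E\phi(V).$$

Next, $\frac d{d\tau}\mathbb E^\zeta_\tau\bar V=-\eta\,\mathrm{Cov}^\zeta_\tau(\bar V,V)$. We have $|\bar V||V|=\phi(V)$, and $|\bar V|$ is a nondecreasing function of $|V|$. Hence
$$\mathrm{Cov}^\zeta_\tau(\bar V,V)\le\mathbb E^\zeta_\tau|\bar VV|+\mathbb E^\zeta_\tau|\bar V|\;\mathbb E^\zeta_\tau|V|\le2\,\mathbb E^\zeta_\tau\phi(V).$$
Splitting $\phi(V)$ by the sign of $V$ writes it as a sum of two nonnegative monotone functions of $Z$. So (5) gives $\mathbb E_\tau\phi(V)\le2\,\mathbb E\phi(V)$, and therefore $\mathbb E_\tau\bar V\ge\mathbb E\bar V-4\eta\,\mathbb E\phi(V)$. Add the two bounds and integrate over $\tau$. ■

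**Theorem 3** *Let $\eta=1/72$. At each trial, draw $\gamma^1,\gamma^2$ independently from $\nu_t$ and announce their mixture with weights $1/2$. For any norm, the expected regret against $\Gamma_B$ is at most*
$$72\,d\ln T+146\,dB.$$

**Proof** Let $\ell_1,\ell_2$ be the losses of the two draws. By (2) and Lemma 2, the expected loss is at most $\mathbb E\ell_1-\frac1{12}\mathbb E\phi(\ell_1-\ell_2)$. Apply Lemma 5 with $y=\ell_2$ and average over $\ell_2$. This shows that the expected loss is at most $M_t$. Now use (4). ■

When $B=O(\ln T)$, the bound is $O(d\ln T)$, the same order as for the full Bayesian mixture. At $B=3\ln T$, Theorem 2 shows that a deterministic player with $d-3$ models has polynomial regret.

### 4.2. Removing the Randomness for Bradley-Terry Models

For Bradley-Terry models, uncertainty is a metric on the teams. This lets us use a theorem of Matoušek (1990), for which the Appendix includes a proof.

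**Lemma 6** *For every metric $\rho$ on $n$ points there is $u\in\mathbb R^n$ such that $\rho(i,j)/(10n)\le|u_i-u_j|\le\rho(i,j)$ for all $i,j$.*

The algorithm uses $\eta=(2000n)^{-2}$ and does the following at trial $t$.

1. Let $\mu$ be the mean of $\nu_t$. For $\gamma\sim\nu_t$, put $W_{ij}=(\gamma_i-\mu_i)-(\gamma_j-\mu_j)$ and
$$\rho(i,j)=\max\Big\{\mathbb E|W_{ij}|,\ \sqrt{\mathbb E\phi(W_{ij})}\Big\}.$$
2. Choose $u$ with $\rho(i,j)/(40n)\le|u_i-u_j|\le\rho(i,j)/4$ for all $i,j$.
3. Announce $\mu+u$ and $\mu-u$, each with weight $1/2$.

By Lemma 2(a) and Minkowski's inequality, $\rho$ is a metric. So step 2 is possible by Lemma 6.

**Theorem 4** *With $B=\ln K\ge1$, this algorithm has regret $O(n^3\ln(KT))$ against all rating vectors of radius at most $K$. With $B=n\ln T$, it has regret $O(n^4\ln T)$ against all rating vectors.*

**Proof** By (4) and Lemma 1, it suffices to show that the loss of trial $t$ is at most $M_t$. Let $i$ beat $j$. Write $m=\mu_i-\mu_j$, $g=\sigma(-m)$, $W=W_{ij}$, $\rho=\rho(i,j)$ and $b=b_m$.

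Since $\ell(m+W)-\ell(m)=-gW+b(W)$, Lemma 5 with $y=\ell(m)$ and Lemma 2(a) give
$$M_t\ge\ell(m)+(1-12\eta)\,\mathbb Eb(W)-12\eta g\,\mathbb E\phi(W).$$
If $m\ge0$, then $\ell''(m)\ge g/2$, so $g\,\mathbb E\phi(W)\le6\,\mathbb Eb(W)$ by Lemma 2(c). If $m<0$, we use $\mathbb E\phi(W)\le\min\{\rho^2,\rho\}=\phi(\rho)$. In both cases,
$$M_t\ge\ell(m)+\tfrac12\mathbb Eb(W)-12\eta\,\phi(\rho)\,\mathbf 1[m<0].\tag{6}$$

We claim that $b(w)\le\frac12\mathbb Eb(W)$ whenever $|w|\le\rho/4$. Suppose first that $\rho=\mathbb E|W|$. The positive and negative parts of $W$ then both have mean $\rho/2$. Jensen's inequality for each part gives $\mathbb Eb(W)\ge b(\rho/2)+b(-\rho/2)$, and the claim follows by convexity. Otherwise $\rho^2=\mathbb E\phi(W)\le\mathbb E|W|<\rho$, so $\rho<1$. Lemma 2(c) then gives $b(w)\le\ell''(m)\,\mathbb E\phi(W)/16\le\frac3{16}\mathbb Eb(W)$.

By the claim and Lemma 3, the algorithm's loss is at most
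$$\ell(m)+\tfrac12\mathbb Eb(W)-\tfrac13\phi\big(g\rho/(160n)\big).$$
If $m<0$, then $g\ge1/2$, and the subtracted term is at least $\phi(\rho)/(3\cdot320^2n^2)\ge12\eta\,\phi(\rho)$. Comparing with (6) completes the proof. ■

### 4.3. Large Radius and More Ratings

The extra factor $n$ in $O(n^4\ln T)$ comes from the radius. A coin of weight $1/T$ caps every loss at $\kappa=\ln(2T)$ and lets us drop the tilt. In this subsection, let
$$\pi_t\propto e^{-\eta L_{t-1}}\text{ on }\Gamma_B,\qquad M_t=-\frac1\eta\ln\mathbb E_{\pi_t}e^{-\eta\ell(\gamma\cdot x_t)}.$$
By (1) with $\varepsilon=1/(BT)$, a player whose loss is at most $M_t+2/T$ in every trial satisfies
$$\mathrm{Regret}\le\frac d\eta\ln(BT)+4\qquad\text{against }\Gamma_B.\tag{7}$$

Call a set of instances *$(k,\Lambda)$-embeddable* if, for every positive definite $\Sigma$, there are $u^1,\dots,u^k\in\mathbb R^d$ with sum zero such that every instance $x$ satisfies
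$$\sqrt{x^\top\Sigma x}\,/\Lambda\le\max_c|u^c\cdot x|\le\sqrt{x^\top\Sigma x}.$$

**Lemma 7** *The Bradley-Terry instances are $(2,10n)$-embeddable. For $3\le k\le n$, they are $(k,\,n^{2/(k-1)}\sqrt{8k\ln n})$-embeddable. The whole of $\mathbb R^d$ is $(d+1,\sqrt d)$-embeddable.*

The proof is in the Appendix. The algorithm takes the mean $\mu$ of $\pi_t$ and the vectors $u^c$ for the covariance of $\pi_t$. It gives weight $1/T$ to the coin and splits the rest equally among the vectors $\mu+u^c/100$.

**Theorem 5** *Suppose that the instances are $(k,\Lambda)$-embeddable. Let $\lambda=200k\Lambda$ and $1/\eta=9k(\lambda^2+400\lambda\kappa)$. Then the regret of this algorithm against $\Gamma_B$ is*
$$O\big((k^3\Lambda^2+k^2\Lambda\ln T)\,d\ln(BT)\big).$$

**Proof** We show that the loss of trial $t$ is at most $M_t+2/T$. We may assume $x_t\ne0$. Write $m=\mu\cdot x_t$, $W=\gamma\cdot x_t-m$ for $\gamma\sim\pi_t$, $s^2=\mathbb EW^2$, $g=\sigma(-m)$ and $b=b_m$.

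As a marginal of a log-concave distribution, $W$ is log-concave. A centered log-concave variable with variance $s^2$ has three standard properties (Lovász and Vempala, 2007, Section 5). Each side of $0$ has probability at least $1/e$, the density is at most $1/s$, and $\Pr(|W|>rs)\le e^{1-r}$. It follows that
$$\Pr(s/10\le W\le4s)\ge\tfrac15,\qquad\Pr(s/10\le-W\le4s)\ge\tfrac15.\tag{8}$$
The tail bound also gives $\mathbb E|W|^j\le e\,j!\,s^j$. So $\mathbb Ee^{\beta W}\le1+6\beta^2s^2$ whenever $|\beta|s\le1/2$.

Let $\chi(y)=(1-e^{-\eta y})/\eta$, which is concave and increasing. Since $-\ln z\ge1-z$,
$$M_t\ge y+\mathbb E\chi(\ell(m+W)-y)\qquad\text{for every }y.\tag{9}$$

*Case 1: $s\le400\kappa$.* Here $4\eta s\le1/2$. Put $V=\ell(m+W)-\ell(m)=-gW+b(W)$. Concavity gives $\chi(V)\ge\chi(-gW)+b(W)e^{-\eta V}$. When $|W|\le4s$, we have $|V|\le4s$ and thus $e^{-\eta V}\ge1/2$. By (8) and (9) with $y=\ell(m)$,
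$$M_t\ge\ell(m)+\tfrac1{10}\big(b(s/10)+b(-s/10)\big)-6\eta g^2s^2.$$

The numbers $w_c=u^c\cdot x_t/100$ satisfy $|w_c|\le s/100$. By convexity, each $b(w_c)$ is at most the middle term above. Also $\max_c|w_c|\ge s/(100\Lambda)$. Since $\phi(z)\ge z^2/(1+|z|)$, the subtracted term of Lemma 3 is at least
$$\frac2{3k}\,\phi\Big(\frac{gs}\lambda\Big)\ge\frac2{3k}\cdot\frac{g^2s^2}{\lambda^2+400\lambda\kappa}=6\eta g^2s^2.$$
So the mixture without the coin has loss at most $M_t$. The coin adds at most $-\ln(1-1/T)\le2/T$.

*Case 2: $s>400\kappa$.* By (8) and (9) with $y=0$, we have $M_t\ge\frac15\chi(\ell(m-s/10))$. Note that $\chi(y)\ge y/2$ on $[0,1/\eta]$.

If $m\le s/20$, then $\ell(m-s/10)\ge20\kappa$, so $M_t\ge2\kappa$. The algorithm's loss is at most $\kappa$.

If $m>s/20$, we use $\ell(z)\ge e^{-z}/2$ for $z\ge0$ to get
$$M_t\ge\tfrac15\chi(\ell(m-s/20))\ge\tfrac1{20}e^{-m+s/20}\ge e^{-m+s/100}.$$
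The last expression bounds the loss of each of the $k$ models, and the coin again adds at most $2/T$.

The theorem now follows from (7). ■

**Corollary 1** *(i) For all large $n$ and $n^{200}\le T\le e^n$,*
$$R_2(n,T)=\Theta(n^3\ln T).$$
*Against comparators of radius at most $T$, the minimax regret of pure two-rating forecasts has this order for all $T\ge n^{200}$.*

*(ii) For $3\le k\le n\le T$, we have $R_k(n,T)=O(k^4n^{1+4/(k-1)}\ln^3T)$.*

*(iii) With $k=k(n)$ ratings, regret $n(\ln T)^{O(1)}$ is achievable for all $T\ge n$ if and only if $k=\Omega(\ln n/\ln\ln n)$.*

*(iv) In online logistic regression, a deterministic player with $d+1$ models and the coin has regret $O(d^5\ln T\ln(BT))$.*

**Proof** Theorem 5 with Lemmas 1 and 7 gives (ii), (iv), and $R_2(n,T)=O(n^3\ln T+n^2\ln^2T)$ for $T\ge n$. Theorem 4 gives the other upper bound in (i). The lower bounds in (i) follow from Theorem 1, because $T^{1/54}=\Omega(n^3\ln T)$ when $T\ge n^{200}$.

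For (iii), note that $R_k$ is nonincreasing in $k$. For $k$ of order $\ln n/\ln\ln n$, the factor $k^4n^{4/(k-1)}$ is polylogarithmic in $n$. If $k=o(\ln n/\ln\ln n)$ along a subsequence, take $T=n^{48k+120}$. Then $\ln T=O(\ln^2n)$, while Theorem 1 gives regret $n(\ln n)^{\omega(1)}$. ■

Hidden randomness avoids the distortion altogether.

**Proposition 1** *Let $\eta=1/(6\kappa)$. Give weight $1/T$ to the coin and split the rest equally between two independent draws from $\pi_t$. The expected regret against $\Gamma_B$ is at most $6d\ln(2T)\ln(BT)+4$. For Bradley-Terry models with $T\ge n$, this gives $O(n\ln^2T)$ against all rating vectors.*

The proof is in the Appendix.

## 5. Discussion

**Bayesian Approach** The Bayesian method suggested by Matsumoto et al. (2015) announces the posterior mean. By Theorem 1, no prior gives this method logarithmic regret once $n\ge24$. Theorem 4 shows that a small change is enough: announce a posterior mean together with one error vector.

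**The Meaning of the Second Rating** Glicko (Glickman, 1999) also keeps two numbers per team, a rating and a nonnegative deviation. Our second number $u_i$ is a position on a line, and the uncertainty of a match is represented by $|u_i-u_j|$. It can therefore record that two teams are well compared with each other but poorly compared with the rest.

**Public vs Hidden Ratings** Every predictor has regret $\Omega(n\ln(T/n))$, since disjoint pairs of teams give $\lfloor n/2\rfloor$ Bernoulli problems (Shtar'kov, 1987). For $T\ge n^2$, two hidden random ratings come within a factor $O(\ln T)$ of this bound. Two ratings that the adversary can read lose a factor of order $n^2$ in the range of Corollary 1(i).

**Computation** The randomized algorithms need only two posterior samples per trial, each from an explicit log-concave density. A total variation error of $1/(BT)$ per sample changes the expected regret by $O(1)$, so polynomial time samplers suffice (Lovász and Vempala, 2007). The deterministic algorithms use exact posterior expectations, and we make no claim about their running time.

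## 6. Conclusion

We showed that two Bradley-Terry models are the least number that permits logarithmic regret, and we determined the resulting dependence on the number of teams. Two models also suffice for general logistic regression when the player may randomize. Without randomization, the threshold there lies between $d-2$ and $d+1$.

Some questions remain open. For $k\ge3$, the exponent of $n$ lies between $1+2/(k-1)$ and $1+4/(k-1)$, and we do not know its value. For pure two-rating forecasts against unrestricted comparators, our bounds $n^3\ln T$ and $n^4\ln T$ differ by a factor $n$. We have not optimized the constants or the power of $n$ at which the lower bound begins to hold.

## Appendix

### Proof of Lemma 2

(a) The function $\min\{z,\sqrt z\}$ is concave and increasing on $[0,\infty)$ and vanishes at $0$, so it is subadditive. The scaling bounds follow from the definition of $\phi$.

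(b) On $[0,1]$ we have $\ln\cosh z\ge z^2/2-z^4/12\ge z^2/3$. By convexity, the bound at $z=1$ extends to $\ln\cosh z\ge z/3$ for $z\ge1$.

(c) We use the generalized self-concordance $|\ell'''|\le\ell''$ (Bach, 2010). It gives $e^{-|w|}\le\ell''(m+w)/\ell''(m)\le e^{|w|}$. Integrating twice,
$$e^{-|w|}+|w|-1\le b_m(w)/\ell''(m)\le e^{|w|}-|w|-1.$$
For $|w|\le1$, the left side is at least $w^2/3$ and the right side is at most $w^2$. The lower bound extends to $|w|\ge1$ as in (b). ■

### Proof of Lemma 4

We may assume that the rank is exactly $r\ge1$. Choose $r$ rows that span a parallelepiped of maximum volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. After rescaling, this gives $Y_{ij}=y_i\cdot z_j$ with $y_i,z_j\in\mathbb R^r$ of length at most $\sqrt{r\Delta}$. The points $w_i=(y_i-z_i)/2$ obey the same length bound. For $i\ne j$,
$$\|w_i-w_j\|_2^2\ge-(y_i-y_j)\cdot(z_i-z_j)=Y_{ij}+Y_{ji}-Y_{ii}-Y_{jj}\ge\varepsilon.$$
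So the open balls of radius $\sqrt\varepsilon/2$ around the $w_i$ are disjoint. They lie in a ball of radius $\sqrt{r\Delta}+\sqrt\varepsilon/2$, and comparing volumes gives the claim. ■

### Proof of Theorem 2

Let $q=T^{-1/3}/10$, $Q=\sigma(\ln q)\in[0.9q,q]$ and $x^0=(0,\dots,0,1)/\sqrt2$. At each trial, let $P$ be the forecast probability of $x^0$. If $P>Qe^q$, the adversary plays $-x^0$.

Otherwise it plays an *upset* $(y,1)/\sqrt2$. Here $y\in\mathbb R^{d-1}$ is a unit vector orthogonal to the first $d-1$ coordinates of each $\gamma^c$ and to the sum $z$ of all earlier vectors $y$. Such a vector exists because $k+1\le d-2$. The forecast gives this instance probability $P$.

The construction stops after $\lceil T^{2/3}\rceil$ upsets or $T$ trials. Let $U$ be the number of upsets. Then $\|z\|_2=\sqrt U$. Take the comparator $\gamma^*=\sqrt2\,(u,\ln q)$, where $u=z/\|z\|_2$, or $u=0$ if $U=0$. Its norm is at most $3\ln T$. Any remaining trials are handled as in Theorem 1.

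On an upset, the player pays at least $\ell(\ln q)-q$. The comparator pays
$$\ell(\ln q+u\cdot y)\le\ell(\ln q)-(1-Q)\,u\cdot y+2q.$$
Since $U\le2T^{2/3}$, the upsets contribute at least $0.9\sqrt U-3qU\ge0.4\sqrt U$ to the regret. Every other trial of the construction contributes at least $P-Q\ge0.9q^2$. Either $U\ge T^{2/3}$, or there are at least $T/2$ such trials. In both cases the regret is at least $T^{1/3}/250$. ■

### Proof of Lemma 6

For $l\in\mathbb Z$, a *level-$l$ cluster* is a connected component of the graph that joins points at distance at most $2^l$. For small $l$, the clusters are single points. The *length* of an ordering is the sum of the distances between consecutive points. By induction on $l$, we order each level-$l$ cluster $S$ with length at most $5|S|2^l$.

The cluster $S$ is a union of level-$(l-1)$ clusters, which are already ordered. Walk around a spanning tree of $S$ whose edges have length at most $2^l$. Concatenate the subclusters in the order in which the walk meets their first points. The distances between consecutive first points sum to at most $2|S|2^l$. The diameters of the subclusters sum to at most $|S|2^{l-1}$. So the new length is at most $(\frac52+2+\frac12)|S|2^l$, as required.

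In the final ordering of all points, let $f_i$ be the length of the initial segment ending at $i$. The triangle inequality gives $|f_i-f_j|\ge\rho(i,j)$. If $2^{l-1}<\rho(i,j)\le2^l$, then $i$ and $j$ lie in one level-$l$ cluster, which occupies consecutive positions. So $|f_i-f_j|\le5n2^l\le10n\rho(i,j)$. Take $u=f/(10n)$. ■

### Proof of Lemma 7

Write $s(x)=\sqrt{x^\top\Sigma x}$. For $k=2$, apply Lemma 6 to the metric $s(e_i-e_j)$ and take $u^1=-u^2=u$.

For $k\ge3$ we use a random projection, as in Matoušek (1990). Draw $k$ independent vectors from $\mathcal N(0,\Sigma)$ and subtract their average to get $u^1,\dots,u^k$. For each instance $x$, the sum $\sum_c(u^c\cdot x)^2/s(x)^2$ has the $\chi^2$ distribution with $k-1$ degrees of freedom. It is at most $\varepsilon^2$ with probability at most $\varepsilon^{k-1}$, which equals $n^{-2}$ for $\varepsilon=n^{-2/(k-1)}$. Each $|u^c\cdot x|$ exceeds $s(x)\sqrt{8\ln n}$ with probability at most $2n^{-4}$. By a union bound, with probability at least $1-1/2-1/n>0$, all pairs satisfy
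$$\varepsilon s(x)/\sqrt k\le\max_c|u^c\cdot x|\le s(x)\sqrt{8\ln n}.$$
Fix such an outcome and divide the vectors by $\sqrt{8\ln n}$.

For $\mathbb R^d$, let $z_1,\dots,z_{d+1}$ be the unit vertices of a regular simplex centered at $0$. Then $\frac1{d+1}\sum_cz_cz_c^\top=I/d$, so $u^c=\Sigma^{1/2}z_c$ has the required property. ■

### Proof of Proposition 1

Let $V=-\ln\big((1-1/T)\sigma(\gamma\cdot x_t)+1/(2T)\big)\in[0,\kappa]$ for $\gamma\sim\pi_t$, and let $V'$ be an independent copy. The forecast's loss is $-\ln\big((e^{-V}+e^{-V'})/2\big)$. Since $\phi(z)\ge z^2/\kappa$ for $|z|\le\kappa$, identity (2) and Lemma 2 bound its expectation by $\mathbb EV-\eta\,\mathrm{Var}(V)$.

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb EV-\eta\,\mathrm{Var}(V)\le-\frac1\eta\ln\mathbb Ee^{-\eta V}\le M_t+\frac2T,$$
where the last step uses $V\le\ell(\gamma\cdot x_t)+2/T$. Now apply (7) and, for Bradley-Terry models, Lemma 1. ■
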